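# Conjugacy of Finite Order for Species Sampling Priors

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The posterior of a Dirichlet process is described by one parameter measure, whatever the sample size. We call the *order* of a prior the least number of measures that suffices to express the moments of each of its posteriors. We study it for arbitrary species sampling priors with a diffuse base measure and infinitely many positive weights summing to one. Any such prior of finite order is shown to be absolutely continuous with respect to a mixture of Gibbs-type priors. Conversely, any prior with this property is a total variation limit of priors of finite order. In the same class, Gibbs-type priors are exactly those whose posteriors require a single measure besides the base measure. For normalized homogeneous random measures with independent increments and a diffuse parameter measure, the order is one in the gamma case, two in the other generalized gamma cases, and infinite otherwise.

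Key words: Bayesian non-parametrics, conjugacy, Dirichlet process, Gibbs-type prior, normalized random measure with independent increments, predictive distribution, species sampling model

## 1. Introduction

Ferguson (1973) required a non-parametric prior to have large support and a manageable posterior. His Dirichlet process meets the second requirement because the data only modify its parameter measure. In the discussion of Kingman (1975), A. F. M. Smith asked which other random discrete distributions are tractable. Two large families have since been developed in response: the normalized random measures with independent increments of Regazzini *et al.* (2003), and the Gibbs-type priors that originate in Pitman (2003) and Gnedin & Pitman (2006). See Lijoi *et al.* (2026) for a recent account.

James *et al.* (2006) considered normalized homogeneous random measures with independent increments (normalized HRMIs). They showed that the prior moments depend on the parameter measure just as in the Dirichlet case, with the Lévy measure entering only through constants. They also proved that no member of the class other than the Dirichlet process has its posteriors in the class.

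This leaves open how badly conjugacy fails. The posterior of a Pitman–Yor process is not a normalized HRMI, but it is described by two measures for every sample size (Pitman, 1996). The same holds for every Gibbs-type prior (see Lijoi *et al.*, 2008a; James, 2023). One might expect that allowing three, ten or a thousand measures would produce ever richer families of tractable priors. We show that, in the following setting, it produces nothing beyond reweightings of mixtures of Gibbs-type priors.

Fix a diffuse probability measure $P_0$ on $\mathbb R$. Let $\mathscr S$ be the class of laws of the random probability measures

$$\tilde P=\sum_{i\ge1}\tilde p_i\,\delta_{Z_i},\qquad \tilde p_1\ge\tilde p_2\ge\dots>0,\quad \sum_{i\ge1}\tilde p_i=1,\tag{1}$$

where the $Z_i$ are independent and identically distributed (i.i.d.) from $P_0$ and independent of the weights. Nothing else is assumed about the law $\Pi$ of the weights, which we identify with the prior. This identification preserves absolute continuity and total variation distance.

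Given $\tilde P$, the observations $X_1,X_2,\dots$ are i.i.d. from $\tilde P$. The first $n$ of them display $K_n=k$ distinct values $X_1^*,\dots,X_k^*$, with frequencies $\mathbf n=(n_1,\dots,n_k)$. Write $p(\mathbf n)$ for the probability of a given partition with these frequencies. A prior in $\mathscr S$ is of *Gibbs type* if

$$p(\mathbf n)=V_{n,k}\prod_{j=1}^k(1-\sigma)_{n_j-1}$$

for some $\sigma\in[0,1)$ and some array $(V_{n,k})$, where $(x)_m$ is the rising factorial. A *Gibbs mixture* is any mixture of such priors, with $\sigma$ possibly random.

Several related characterizations are known. Gibbs-type priors are those for which the probability of a new value depends only on $(n,k)$ (De Blasi *et al.*, 2015). Other restrictions on the predictive rule are studied by Lee *et al.* (2013) and Bacallado *et al.* (2017). The Pitman–Yor process is singled out by quasi-conjugacy among Gibbs-type priors (Lijoi *et al.*, 2008a), and by a deletion property (Gnedin *et al.*, 2010). The normalized HRMIs of Gibbs type are the normalized generalized gamma processes (Cerquetti, 2008; Lijoi *et al.*, 2008b). Each of these results prescribes the relevant statistics, a product form or an independence property. Our main theorem only assumes that the number of measures needed to describe the posterior stays bounded. The measures themselves and their dependence on the data are left free.

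Section 2 defines the order of a prior and shows how to construct priors of finite order. Section 3 contains the main theorem, its consequences for prediction and clustering, and exact characterizations for the lowest orders and for normalized HRMIs. Proofs are collected in the appendices.

## 2. Parameter measures and the order of a prior

Write $\alpha(f)=\int f\,\mathrm d\alpha$. By proposition 1 of James *et al.* (2006), a normalized HRMI with prior guess $P_0$ satisfies

$$\mathbb E[\tilde P(f_1)\tilde P(f_2)]=(1-\mathcal I)\,P_0(f_1)P_0(f_2)+\mathcal I\,P_0(f_1f_2)$$

for a constant $\mathcal I$. We extend this moment structure to several measures.

**Definition 1**

A random probability measure $\tilde P$ *has parameter measures* $\alpha_1,\dots,\alpha_r$, which may be any finite signed measures, if for each $m\geq1$ there are constants $c(\pi,s)$ such that

$$\mathbb E\Big[\prod_{i=1}^m\tilde P(f_i)\Big]=\sum_{\pi}\ \sum_{s:\pi\to\{1,\dots,r\}}c(\pi,s)\prod_{C\in\pi}\alpha_{s(C)}\Big(\prod_{i\in C}f_i\Big)\tag{2}$$

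for all bounded measurable $f_1,\dots,f_m$. Here $\pi$ runs over the partitions of $\{1,\dots,m\}$.

Expanding the product shows that (2) holds whenever

$$\tilde P=\sum_{s=1}^r\sum_{i\ge1}\tilde q_{s,i}\,\delta_{Z_{s,i}},\tag{3}$$

where the $Z_{s,i}$ are independent with laws proportional to $\alpha_s$, and the weights are independent of them but otherwise arbitrary. Thus every normalized HRMI has one parameter measure, diffuse or not. A random convex combination of $r$ independent normalized HRMIs, with independently drawn coefficients, has $r$ parameter measures.

**Definition 2**

The *order* of a prior is the least $r$ such that, for every $n$ and almost every sample $X_1,\dots,X_n$, the posterior has $r$ parameter measures. The measures and the constants in (2) may depend on the sample in any way. If there is no such $r$, the order is infinite.

Conjugacy within the class of normalized HRMIs implies order one. At the other extreme, every prior in $\mathscr S$ has a posterior with the $k+1$ parameter measures $P_0,\delta_{X_1^*},\dots,\delta_{X_k^*}$. Finite order means that this list can be compressed to a length that does not grow with the sample.

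Finite order is preserved by polynomial reweighting. Assign degree $m$ to the power sum $\sum_i\tilde p_i^{\,m}$.

**Proposition 1**

*Let $\Pi\in\mathscr S$ have order $r<\infty$. Let $R$ be a non-negative polynomial of degree $d\ge1$ in the power sums, with $\int R\,\mathrm d\Pi=1$. Then the prior $R\,\Pi$ has order at most $\binom{r+d}{d}-1$.*

*Example.* Reweight a Dirichlet process with parameter measure $\kappa P_0$ by $R=(\kappa+1)\sum_i\tilde p_i^{\,2}$. The order is at most two. Set $\alpha_n=\kappa P_0+\sum_jn_j\delta_{X_j^*}$ and $S_n=\kappa+n+\sum_jn_j^2$. Under the Dirichlet process, the posterior mean of $\sum_i\tilde p_i^{\,2}$ is $S_n/\{(\kappa+n)(\kappa+n+1)\}$. Hence the reweighted prior has predictive distribution

$$\mathbb P(X_{n+1}\in\cdot\mid X_1,\dots,X_n)=\frac{(S_n+2)\,\alpha_n+2\sum_jn_j^2\,\delta_{X_j^*}}{(\kappa+n+2)\,S_n}.\tag{4}$$

## 3. Characterization of priors of finite order

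The following theorem is our main result.

**Theorem 1**

*Let $\Pi\in\mathscr S$.*

*(i) If $\Pi$ has finite order, then it is absolutely continuous with respect to a Gibbs mixture.*

*(ii) $\Pi$ is a total variation limit of priors in $\mathscr S$ of finite order if and only if it is absolutely continuous with respect to a Gibbs mixture.*

No density, independence or regular variation is assumed for the weights. The proof rests on the operators that delete one weight from the sequence. Finite order forces linear relations among their products. These imply that a certain family of cubic expressions, whose vanishing characterizes Gibbs mixtures, is nilpotent. Nilpotency determines the behaviour of the small weights, and a differential equation in a finite-dimensional algebra then excludes a singular component.

The same proof applies to a hypothesis that concerns only prediction.

**Corollary 1**

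*Let $\Pi\in\mathscr S$. Suppose there are an integer $r$ and real functions $h_1,\dots,h_r$, $A_1,\dots,A_r$ such that, for all $\mathbf n$ and $j\le k$,*

$$\mathbb P(X_{n+1}=X_j^*\mid X_1,\dots,X_n)=\sum_{s=1}^rA_s(\mathbf n)\,h_s(n_j).$$

*Then $\Pi$ is absolutely continuous with respect to a Gibbs mixture.*

The coefficients $A_s$ may depend on all the frequencies, and no form is prescribed for the probability of a new value.

Any almost sure property common to all Gibbs-type priors in $\mathscr S$ now extends to the priors of finite order. In particular, only two regimes are possible for the number of clusters.

**Corollary 2**

*If $\Pi\in\mathscr S$ has finite order then, almost surely, either $K_n/\log n$ has a finite positive limit, or $K_n/n^\sigma$ has one for some, possibly random, $\sigma\in(0,1)$.*

A prior with any other almost sure rate of growth is therefore at total variation distance one from all priors in $\mathscr S$ of finite order. The correct rate is not enough either. Geometric weights (Fuentes-García *et al.*, 2010) give logarithmic growth, but they satisfy $\tilde p_2^{\,2}=\tilde p_1\tilde p_3$, and this event is null under every Gibbs mixture.

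For the simplest updating rules, absolute continuity can be replaced by an exact description.

**Theorem 2**

*Let $\Pi\in\mathscr S$.*

*(i) $\Pi$ has order one if and only if it is a Dirichlet process.*

*(ii) Every posterior has as parameter measures $P_0$ and one further measure, depending arbitrarily on the sample, if and only if $\Pi$ is of Gibbs type.*

*(iii) Every posterior has parameter measures $P_0$, $\sum_jn_j\delta_{X_j^*}$ and $\sum_j\delta_{X_j^*}$ if and only if $\Pi$ is a Gibbs mixture.*

Part (i) carries the theorem of James *et al.* (2006), for diffuse parameter measures, over to $\mathscr S$, and its proof uses their one-step predictive identity. The 'if' parts follow from known posterior representations.

Finally, consider a normalized HRMI obtained from a subordinator without drift whose Lévy measure $\nu$ has infinite mass. It belongs to $\mathscr S$ when its parameter measure is proportional to $P_0$.

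**Theorem 3**

*A normalized HRMI with diffuse parameter measure has finite order if and only if*

$$\nu(\mathrm dv)=\kappa\,v^{-1-\sigma}\mathrm e^{-bv}\,\mathrm dv$$

*with $\kappa>0$, $\sigma\in[0,1)$, $b\ge0$ and $(\sigma,b)\ne(0,0)$. The order is one if $\sigma=0$ and two if $\sigma>0$.*

*Example (continued).* The weights of the observed values in (4) are not affine in their frequencies. By theorem 2, this prior has order exactly two and is not a Gibbs mixture. Hence absolute continuity cannot be replaced by equality in theorem 1(i).

## 4. Concluding remarks

De Blasi *et al.* (2015) asked whether Gibbs-type priors are the most natural generalization of the Dirichlet process. Within $\mathscr S$, theorem 1 supports an affirmative answer on grounds of conjugacy. A prior that is not absolutely continuous with respect to one of their mixtures needs unboundedly many parameter measures as the data accumulate.

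Theorem 1 identifies the closure of the class of priors of finite order. It does not say which individual densities give finite order. Priors with a diffuse component or with finitely many atoms are not covered. Some restriction on the number of atoms is needed, since any species sampling prior with at most $K$ atoms has order at most $K+1$.

## Appendix A

### Deletion of weights

Let $\mathcal W$ be the set of sequences $\omega_1\ge\omega_2\ge\dots>0$ with $|\omega|:=\sum_i\omega_i\le1$, with the product topology. For a finite signed measure $Q$ on $\mathcal W$, define the Campbell measure $C_k^Q$ by

$$\int F(x,\omega)\,C_k^Q(\mathrm dx,\mathrm d\omega)=\int\sum_{i_1,\dots,i_k\ \text{distinct}}F\big(\omega_{i_1},\dots,\omega_{i_k},\,\omega\setminus\{i_1,\dots,i_k\}\big)\,Q(\mathrm d\omega),$$

where the last argument is the sequence with the indicated terms deleted. This measure is finite after multiplication by $x_1\cdots x_k$. The original sequence can be reassembled from $(x,\omega)$. Hence $|C_k^Q|=C_k^{|Q|}$, and the map $Q\mapsto C_k^Q$ is injective and preserves absolute continuity and mutual singularity.

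For real $a\ge1$ set $w_aQ=\int x^aC_1^Q(\mathrm dx,\cdot)$. These operators commute, and for $\mathbf a=(a_1,\dots,a_k)$,

$$w^{\mathbf a}Q:=w_{a_1}\cdots w_{a_k}Q=\int x_1^{a_1}\cdots x_k^{a_k}\,C_k^Q(\mathrm dx,\cdot).$$

In particular $p(\mathbf n)=(w^{\mathbf n}\Pi)(\mathcal W)$. Call a Borel set or function *invariant* if it is unaffected by the deletion of finitely many terms. Restriction to an invariant set commutes with every $w_a$.

For bounded measurable $H$, the function $\mathbf a\mapsto\int H\,\mathrm d(w^{\mathbf a}Q)$ is bounded and continuous on $\{\operatorname{Re}a_j\ge1\}$, and holomorphic in the interior. We use the following case of Carlson's theorem: a function that is continuous on $\operatorname{Re}a\ge1$, holomorphic inside, of polynomial growth and zero on a real arithmetic progression vanishes identically.

Conditioning on which atoms of (1) have been sampled shows that the posterior is the law of

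$$\sum_{j=1}^kx_j\delta_{X_j^*}+\sum_{i\ge1}\omega_i\delta_{Z_i},\qquad (x,\omega)\sim\frac{x_1^{n_1}\cdots x_k^{n_k}}{p(\mathbf n)}\,C_k^\Pi,\tag{5}$$

with the $Z_i$ i.i.d. from $P_0$ and independent of $(x,\omega)$ (cf. Pitman, 1996). Note that $p(\mathbf n)>0$ for every $\mathbf n$.

Let $\mathbf e_j$ be the $j$th unit vector, and consider the condition

$(\mathrm L_r)$ for every $\mathbf a\in\{1,2,\dots\}^{r+1}$, the measures $w^{\mathbf a+\mathbf e_j}\Pi$, $j=1,\dots,r+1$, are linearly dependent.

**Lemma 1**

*If $\Pi$ has order at most $r$, then $(\mathrm L_r)$ holds. Under $(\mathrm L_r)$, the same linear dependence holds for every $\mathbf a\in(1,\infty)^{r+1}$.*

*Proof of lemma 1*

Take a sample with frequencies $\mathbf a$, whose posterior has parameter measures $\alpha_1,\dots,\alpha_r$. Choose $\lambda\ne0$ such that $f_1=\sum_{j=1}^{r+1}\lambda_j1_{\{X_j^*\}}$ satisfies $\alpha_s(f_1)=0$ for all $s$. If $f_2,\dots,f_m$ vanish at the $X_j^*$, then in each term of (2) the block containing $1$ contributes zero. So $\tilde P(f_1)$ has zero posterior mean conditionally on the restriction of $\tilde P$ to the complement of the observed values. That restriction determines $\omega$ in (5), whence $\sum_j\lambda_jw^{\mathbf a+\mathbf e_j}\Pi=0$.

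Linear dependence is equivalent to the vanishing of $\det[\int H_i\,\mathrm d(w^{\mathbf a+\mathbf e_j}\Pi)]$ for all bounded measurable $H_1,\dots,H_{r+1}$. The second assertion follows by applying Carlson's theorem to one coordinate at a time. ∎

### The extreme Gibbs laws

For $\theta=(\sigma,\kappa)\in[0,1)\times(0,\infty)$, consider a Poisson process on $(0,\infty)$ with intensity $\kappa x^{-1-\sigma}\mathrm e^{-x}\mathrm dx$. The sum of its points has a positive continuous density $f_\theta$. For $t\in(0,1]$, let $G_{\theta,t}$ be the law of the ranked points given that their sum is $t$. This family is closed under changes of scale. By the Palm formula (Perman *et al.*, 1992; Pitman, 2003, sections 3 and 4), on $\{|x|<t\}$,

$$C_k^{G_{\theta,t}}(\mathrm dx,\mathrm d\omega)=\frac{f_\theta(t-|x|)}{f_\theta(t)}\prod_{j=1}^k\big(\kappa x_j^{-1-\sigma}\mathrm e^{-x_j}\mathrm dx_j\big)\ G_{\theta,t-|x|}(\mathrm d\omega).\tag{6}$$

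We rely on the following result (Pitman, 2003, theorem 8; Gnedin & Pitman, 2006, lemma 2 and theorem 12).

**(GP)** *A prior in $\mathscr S$ with $p(\mathbf n)=V_{n,k}\prod_jW_{n_j}$ for some weights $(V_{n,k})$, $(W_m)$ is of Gibbs type. The Gibbs-type priors of index $\sigma$ are exactly the mixtures over $\kappa$ of the laws $G_{(\sigma,\kappa),1}$.*

Put $\Lambda_\theta=\int_0^1G_{\theta,t}\,\mathrm dt$ and

$$E_\theta=\Big\{\omega:\ \lim_{\varepsilon\downarrow0}\frac{\#\{i:\omega_i>\varepsilon\}}{\int_\varepsilon^1x^{-1-\sigma}\mathrm dx}=\kappa\Big\}.$$

These sets are disjoint and invariant. Their union $E$ is Borel, and $\theta$ is a Borel function on it. By the law of large numbers for Poisson processes, $\Lambda_\theta$ is carried by $E_\theta$. Since $w_1G_{\theta,t}\ll\Lambda_\theta$ by (6), we have $G_{\theta,t}(E_\theta)=1$ for every $t$.

Define

$$g_\sigma(a,b)=(b-\sigma)w_{a+1}w_b-(a-\sigma)w_aw_{b+1},$$

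$$g(a,b,c)=(c-b)w_{a+1}w_bw_c+(a-c)w_aw_{b+1}w_c+(b-a)w_aw_bw_{c+1}.$$

Formula (6) and the beta integral give

$$g_\sigma(a,b)\,G_{\theta,t}=0\qquad(a,b\ge1).\tag{7}$$

We need a converse for signed measures in which $\sigma$ is not specified.

**Lemma 2**

*Let $Q$ be a finite signed measure on $\mathcal W$ and let $a_0\ge1$. If $g(a,b,c)Q=0$ for all $a,b,c\in\{a_0,a_0+1,\dots\}$, then $Q=\int G_{\theta,t}\,M(\mathrm d\theta,\mathrm dt)$ for a finite signed measure $M$.*

*Proof of lemma 2*

By Carlson's theorem the hypothesis extends to all $a,b,c\ge1$. Thus, for integers $a,b\ge1$, polynomials $\varphi$ with $\varphi(0)=0$ and bounded measurable $H$,

$$\int x^ay^b\big[\{ay-bx+(b-a)z\}\varphi(z)+(x-y)z\varphi'(z)\big]H(\omega)\,C_3^Q(\mathrm dx,\mathrm dy,\mathrm dz,\mathrm d\omega)=0.\tag{8}$$

We let the third weight tend to zero. Take $\varphi_n(z)=1-(1-z)^n$, so that $0\le z\varphi_n'\le\varphi_n\le1$. Set

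$$\Phi_n(\omega)=\sum_i\varphi_n(\omega_i),\qquad \sigma_n(\omega)=\frac{\sum_i\omega_i\varphi_n'(\omega_i)}{\Phi_n(\omega)}\in[0,1].$$

As $\omega$ has infinitely many positive terms, $\Phi_n(\omega)\to\infty$. Apply (8) with $\varphi_n$ and $H/(1+\Phi_n)$, where $H$ is bounded and continuous. Write the result as an integral with respect to $C_2^Q(\mathrm dx,\mathrm dy,\mathrm d\eta)$ of a sum over $i$, with $z=\eta_i$ and $\omega=\eta\setminus\{i\}$.

The denominators lie between $\Phi_n(\eta)$ and $\Phi_n(\eta)+1$. Hence the sum is bounded by a constant times $x^ay^b$, and each fixed term tends to zero. Moreover, $\eta_i\to0$ and $\eta\setminus\{i\}\to\eta$ as $i\to\infty$. Dominated convergence gives

$$\int x^ay^b\{ay-bx+(x-y)\sigma_n(\eta)\}H(\eta)\,\mathrm dC_2^Q\longrightarrow0.$$

By weak compactness in $L^2(|Q|)$ and Mazur's lemma, there are convex combinations $\bar\sigma_n$ of $\{\sigma_l:l\ge n\}$ that converge $|Q|$-almost everywhere. Deleting a term changes $\sigma_n$ by $o(1)$. So the set of convergence and the function $\sigma=\limsup\bar\sigma_n$ are invariant, and

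$$\int x^ay^b\big\{(a-\sigma(\eta))y-(b-\sigma(\eta))x\big\}H\,\mathrm dC_2^Q=0.\tag{9}$$

Adding the integrands for $(a+1,b)$ and $(a,b+1)$ gives $x+y$ times the integrand for $(a,b)$. Therefore (9) extends to all bounded measurable functions $H$ of $(x+y,\eta)$.

Disintegrate $xy\,C_2^Q$ given $(x+y,\eta)$, and let $\chi$ be the conditional signed measure of $u=x/(x+y)\in(0,1)$. Where $\sigma<1$, taking $b=1$ in (9) gives

$$(a+1-2\sigma)\int u^a\,\mathrm d\chi=(a-\sigma)\int u^{a-1}\,\mathrm d\chi,\qquad a=1,2,\dots$$

So $\chi$ is a multiple of the beta$(1-\sigma,1-\sigma)$ law. Where $\sigma=1$, taking $a=1$ gives $\int u(1-u)^{b-1}\mathrm d\chi=0$ for $b\ge2$, so $\chi=0$. It follows that $\sigma<1$ almost everywhere, and that (9) also holds for $|Q|$, hence for $Q^+$ and $Q^-$.

We may thus take $Q$ to be a probability measure. Both $\sigma$ and the total mass $x+y+|\eta|$ are functions of $(x+y,\eta)$, so (9) survives conditioning on them. After conditioning and rescaling to total mass one, choose $H(\eta)=\sum\eta_{i_3}^{n_3}\cdots\eta_{i_k}^{n_k}$, the sum being over distinct indices. This gives

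$$(n_1-\sigma)\,p(\mathbf n+\mathbf e_2)=(n_2-\sigma)\,p(\mathbf n+\mathbf e_1).$$

Hence $p(\mathbf n)/\prod_j(1-\sigma)_{n_j-1}$ depends only on $(n,k)$, and (GP) applies. ∎

## Appendix B

### The algebra of deletion operators

Throughout this appendix $\Pi\in\mathscr S$ satisfies $(\mathrm L_r)$. Let $\mathcal R$ be the real polynomial ring in the symbols $w_a$, $a>1$, modulo the ideal of those $f$ with $f\Pi=0$. Define a derivation by $Dw_a=w_{a+1}$. The deleted weights add up to $1-|\omega|$, so

$$(Df)\Pi=(1-|\omega|)\,f\Pi .$$

Hence $D$ is well defined on $\mathcal R$.

We would like to form the ratios $w_{a+1}/w_a$, but $\mathcal R$ may have zero divisors. We therefore work in its complete ring of quotients $\mathcal Q$ (Lambek, 1966, section 2.3). Call an ideal of $\mathcal R$ *dense* if its annihilator is zero. The elements of $\mathcal Q$ are the $\mathcal R$-linear maps from dense ideals into $\mathcal R$, two maps being identified if they agree on a dense ideal.

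Then $\mathcal Q$ is a commutative ring containing $\mathcal R$. For $q\in\mathcal Q$ the ideal $\{f\in\mathcal R:fq\in\mathcal R\}$ is dense, and $q=0$ if $q$ annihilates a dense ideal. The derivation extends to $\mathcal Q$: if $q$ is defined on $J$, then $Dq$ is the map $f\mapsto D(qf)-q\,Df$ on $J^2$.

**Lemma 3**

*If $U$ is a finite-dimensional real subspace of $\mathcal Q$, multiplication by $w_a$ is injective on $U$ for all but countably many $a>1$.*

*Proof of lemma 3*

First let $U=\mathbb Rq$ with $q\neq0$. After multiplying by a suitable element of $\mathcal R$, we may assume $q\in\mathcal R\setminus\{0\}$. If $w_aq=0$ for uncountably many $a$, analyticity gives the same for all $a$. Then $C_1^{q\Pi}=0$, so $q=0$, a contradiction.

Proceed by induction on $l=\dim U$. Suppose that uncountably many $a$ are bad, in the sense that $w_a$ is not injective on $U$. Fix $q\in U\setminus\{0\}$. We construct $a_1,\dots,a_l$ and independent $q_1,\dots,q_l\in U$ with $w_{a_j}q_j=0$ and $w_{a_1}\cdots w_{a_j}q\ne0$.

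After $j<l$ steps, choose a bad $a_{j+1}$ such that $w_{a_{j+1}}$ is injective on the span of $q_1,\dots,q_j$ and does not annihilate $w_{a_1}\cdots w_{a_j}q$. These requirements exclude only countably many values. Let $q_{j+1}$ be a non-zero element of its kernel in $U$. At the end, $w_{a_1}\cdots w_{a_l}$ annihilates a basis of $U$ but not $q$, which is absurd. ∎

Lemma 3 and the analyticity of determinants have the following consequence.

**(A)** *If $f_1,\dots,f_l\in\mathcal R$ are linearly independent, so are $w^{\mathbf c}f_1,\dots,w^{\mathbf c}f_l$ for Lebesgue-almost every $\mathbf c\in(1,\infty)^k$. In particular, the $w^{\mathbf c}$ with $\mathbf c$ in a set of full measure generate a dense ideal.*

Let $T\subset(1,\infty)$ be a set whose complement has no accumulation point in $(1,\infty)$. Call a map from $T$ to a finite-dimensional real space *meromorphic* if it is analytic and its coordinates are quotients of analytic functions on $(1,\infty)$. Such a map is constant if it is constant on an interval.

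**Lemma 4**

*There is a meromorphic map $a\mapsto y_a$ on such a set $T$, whose values span a finite-dimensional real subspace $V$ of $\mathcal Q$, such that $w_{a+1}=y_aw_a$ for $a\in T$ and*

$$Dy_a=y_a(y_{a+1}-y_a)\qquad(a,\,a+1\in T).\tag{10}$$

*Proof of lemma 4*

Call a tuple $\mathbf a$ with entries in $(1,\infty)$ *free* if the elements $w^{\mathbf a+\mathbf e_j}$ are linearly independent. Let $d$ be the largest length of a free tuple. By lemma 1, $1\le d\le r$. For a tuple $\mathbf a$ of any length, the $w^{\mathbf a+\mathbf e_j}$ span a space of dimension at most $d$, because a relation for a subtuple can be multiplied by the remaining factors.

By (A) and analyticity, we can fix $\mathbf b,\mathbf b'\in(1,\infty)^d$ such that both $(w^{\mathbf b'}w^{\mathbf b+\mathbf e_s})_{s\le d}$ and $(w^{\mathbf b}w^{\mathbf b'+\mathbf e_s})_{s\le d}$ are independent families. Let $T$ be the set of $a$ for which $(w_aw^{\mathbf b+\mathbf e_s})_{s\le d}$ is independent. It contains the entries of $\mathbf b'$, and its complement lies in the zero set of a non-zero analytic function.

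For $a\in T$ the tuple $(\mathbf b,a)$ is not free. So there is a unique $h(a)\in\mathbb R^d$ with

$$w^{\mathbf b}w_{a+1}=w_a\sum_sh_s(a)\,w^{\mathbf b+\mathbf e_s}.$$

By Cramer's rule, $h$ is meromorphic. For $\mathbf a\in T^k$ we obtain

$$w^{\mathbf b}\,w^{\mathbf a+\mathbf e_j}=w^{\mathbf a}\sum_sh_s(a_j)\,w^{\mathbf b+\mathbf e_s}.\tag{11}$$

Call $\mathbf c\in T^d$ *basic* if $h(c_1),\dots,h(c_d)$ is a basis of $\mathbb R^d$. By (11), $\mathbf b'$ is basic, and therefore so is almost every $\mathbf c$.

We claim that, for every $k$ and every $\mathbf a\in T^k$,

$$\sum_j\lambda_jh(a_j)=0\quad\Longrightarrow\quad\sum_j\lambda_jw^{\mathbf a+\mathbf e_j}=0.\tag{12}$$

For $k\ge d$ and almost every $\mathbf a$, the $h(a_j)$ span $\mathbb R^d$ and the $w^{\mathbf a}w^{\mathbf b+\mathbf e_s}$ are independent. For such $\mathbf a$, (11) gives the converse of (12). The solutions $\lambda$ of the left-hand equation form a space of dimension $k-d$, and those of the right-hand one a space of dimension at least $k-d$. So the two spaces coincide.

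By continuity, (12) holds whenever the $h(a_j)$ span $\mathbb R^d$. For general $\mathbf a$, append a basic $\mathbf c$ with zero coefficients. This gives $w^{\mathbf c}\sum_j\lambda_jw^{\mathbf a+\mathbf e_j}=0$ for almost every $\mathbf c$, and (A) proves the claim.

For $v\in\mathbb R^d$ and basic $\mathbf c$, write $v=\sum_j\lambda_jh(c_j)$ and put $Y_v(\mathbf c)=\sum_j\lambda_jw^{\mathbf c+\mathbf e_j}$. By (12),

$$Y_v(\mathbf c)\,w^{\mathbf c'}=Y_v(\mathbf c')\,w^{\mathbf c}$$

for all basic $\mathbf c,\mathbf c'$. Hence, if a finite sum $\sum f_{\mathbf c}w^{\mathbf c}$ vanishes, then $\sum f_{\mathbf c}Y_v(\mathbf c)$ annihilates every such $w^{\mathbf c'}$ and vanishes too. Thus $w^{\mathbf c}\mapsto Y_v(\mathbf c)$ defines an element $z(v)\in\mathcal Q$, which is linear in $v$.

Set $y_a=z(h(a))$. By (12), $y_aw_aw^{\mathbf c}=w_{a+1}w^{\mathbf c}$ for every basic $\mathbf c$, so $y_aw_a=w_{a+1}$. Applying $D$ gives

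$$w_a\{Dy_a-y_a(y_{a+1}-y_a)\}=0.$$

The bracket lies in a finite-dimensional space that does not depend on $a$. By lemma 3 it vanishes for all but countably many $a$, and (10) follows by continuity. ∎

The next lemma solves (10) in a field. The idea that a finite-dimensional space of logarithmic derivatives forces the existence of constants goes back to Darboux (see Jouanolou, 1979).

**Lemma 5**

*Let $K\supset\mathbb R$ be a field with an $\mathbb R$-linear derivation $D$. Let $a\mapsto y_a$ be meromorphic, with values in a finite-dimensional real subspace $V$ of $K$, and suppose that (10) holds. Then $v_a:=y_{a+1}-y_a$ does not depend on $a$.*

*Proof of lemma 5*

We may assume that $y_a\ne0$ for some $a$ with $a,a+1\in T$. Form the Taylor series, in $K[[\varepsilon]]$,

$$m(\varepsilon)=\frac{y_{a+\varepsilon}}{y_a}=1+\sum_{j\ge1}m_j\varepsilon^j,\qquad \ell(\varepsilon)=\log m(\varepsilon)=\sum_{j\ge1}\ell_j\varepsilon^j.$$

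Identity (10) takes place in a finite-dimensional space, so it passes to Taylor coefficients. With $D$ acting on coefficients, it gives

$$D\ell(\varepsilon)=v_{a+\varepsilon}-v_a.\tag{13}$$

Let $K_0$ be the field $\ker D$. The $m_j$ lie in $V/y_a$, and the $\ell_j$ lie in $D^{-1}(V)$. So all of them lie in one finite-dimensional vector space over $K_0$.

Suppose that some $m_i\notin K_0$. In characteristic zero, $m_i$ is then transcendental over $K_0$. Extend the degree absolute value of $K_0(m_i)$ to $K$. This gives a non-archimedean absolute value, trivial on $K_0$, with $|m_i|>1$. The sequences $|m_j|$ and $|\ell_j|$ are bounded.

For $0<\varrho<1$, the Gauss norm $\|\sum c_j\varepsilon^j\|=\sup_j|c_j|\varrho^j$ is multiplicative on series with bounded coefficients. With primes denoting derivatives in $\varepsilon$,

$$\|\varepsilon\ell'\|\,\|m\|=\|\varepsilon m'\|\le\|m\|.$$

Letting $\varrho\uparrow1$ shows that $|\ell_j|\le1$ for all $j$. But $m_i$ is a polynomial in the $\ell_j$ with rational coefficients, so $|m_i|\le1$, a contradiction.

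Thus $Dm=0$. By (13), the meromorphic map $v$ is constant near $a$, hence everywhere. ∎

Let $\mathcal A=\mathbb R[V]\subset\mathcal Q$. This algebra is finitely generated and, by (10), stable under $D$. Its nilradical $\mathfrak n$ satisfies $\mathfrak n^N=0$ for some $N\geq1$. Fix $a_0$ with $\{a_0,a_0+1,\dots\}\subset T$. Let $\mathcal G$ be the set of the $g(a,b,c)$ with $a,b,c$ in this progression.

**Lemma 6**

*In $\mathcal Q$, each element of $\mathcal G$ is a multiple of an element of $\mathfrak n$. Hence every product of $N$ elements of $\mathcal G$ annihilates $\Pi$.*

*Proof of lemma 6*

The minimal primes of a Noetherian ring containing $\mathbb Q$ are stable under its derivations (Seidenberg, 1967). So lemma 5 applies in the fraction field of $\mathcal A/\mathfrak p$ for each minimal prime $\mathfrak p$. As $\mathfrak n$ is the intersection of these primes, $y_{a_0+j}$ is affine in $j$ modulo $\mathfrak n$. Now

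$$g(a,b,c)=w_aw_bw_c\{(c-b)y_a+(a-c)y_b+(b-a)y_c\},$$

and the bracket vanishes for affine sequences. ∎

### Proof of theorem 1(i)

By lemma 1, it suffices to derive the conclusion from $(\mathrm L_r)$. We use the following observation twice. Suppose $Q\ne0$ is annihilated by all products of $N$ elements of $\mathcal G$. Then a longest non-zero product $g_1\cdots g_jQ$, with $0\le j<N$ and $g_i\in\mathcal G$, is annihilated by $\mathcal G$. So lemma 2 applies to it.

*Step 1: reduction to a single $\theta$.* Let $\Pi'$ be the restriction of $\Pi$ to the invariant set $E^c$. By lemma 6, it is annihilated by all products of $N$ elements of $\mathcal G$. If $\Pi'\ne0$, the observation yields a non-zero measure carried both by $E^c$ and by $E$. Hence $\Pi(E)=1$.

The function $\theta$ is invariant, and $(\mathrm L_r)$ amounts to countably many linear identities. These identities therefore hold for almost every conditional law of $\Pi$ given $\theta$. It is enough to show that each such law is absolutely continuous with respect to the corresponding $G_{\theta,1}$, and then to integrate over $\theta$.

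From now on we assume $\Pi(E_\theta)=1$ for a fixed $\theta=(\sigma,\kappa)$. All the objects constructed above refer to this $\Pi$.

*Step 2: a finite-dimensional algebra.* Let $\mathfrak p$ be a minimal prime of the Noetherian ring $\mathcal A$. It is the annihilator in $\mathcal A$ of some $\xi\in\mathcal A$. Take $f\in\mathcal R$ with $f\xi\in\mathcal R$. Since $\mathfrak n\xi=0$, the measure $(f\xi)\Pi$ is annihilated by $\mathcal G$. It is also carried by $E_\theta$. By lemma 2 and (7), it is annihilated by $g_\sigma(a,b)$.

Such $f$ form a dense ideal, so

$$w_aw_b\{(b-\sigma)y_a-(a-\sigma)y_b\}\,\xi=0\qquad(a,b\in T).$$

Two applications of lemma 3 allow us to cancel $w_aw_b$ for a dense set of pairs $(a,b)$. By continuity, the bracket lies in $\mathfrak p$ for all $a,b\in T$. As $\mathfrak p$ was arbitrary, it lies in $\mathfrak n$. Setting $\beta=a_0-\sigma$ and $\tau=y_{a_0}/\beta$, we have

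$$y_a-(a-\sigma)\tau\in\mathfrak n\qquad(a\in T).\tag{14}$$

If $q\in\mathcal Q$ and $\tau q=0$, then (14) gives $y_{a_1}\cdots y_{a_N}q=0$. So $w_{a_1+1}\cdots w_{a_N+1}q=0$ for all $a_j\in T$, and $q=0$ by lemma 3. Therefore $\mathcal Q$ embeds in $\mathcal Q[1/\tau]$.

Let $\mathcal B=\mathbb R[V/\tau]$. By (14), it is generated by finitely many elements, each a scalar plus a nilpotent. So $\mathcal B$ is finite-dimensional. Put

$$\partial=\tau^{-1}D,\qquad \zeta=\frac{D\tau}{\tau^2}=\frac{y_{a_0+1}-y_{a_0}}{\tau}\in\mathcal B.$$

By (14), $\zeta-1$ is nilpotent. By (10),

$$\partial(y_a/\tau)=(y_a/\tau)\{(y_{a+1}-y_a)/\tau-\zeta\},$$

so $\partial$ is a derivation of $\mathcal B$. Define $\gamma_m=\prod_{i=0}^{m-1}(y_{a_0+i}/\tau)$. Lemma 4, the product rule and a telescoping sum give

$$w_{a_0+m}=w_{a_0}\tau^m\gamma_m,\qquad \gamma_{m+1}=(\partial+\beta+m\zeta)\gamma_m.\tag{15}$$

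*Step 3: conditional densities.* Consider the linear differential equation

$$\zeta\,x\rho'(x)=(\partial+\beta-x)\rho(x),\qquad\rho:(0,\infty)\to\mathcal B.\tag{16}$$

By Gronwall's inequality there is $L\geq0$ such that all solutions are $O(x^{-L})$ at zero. They decay exponentially at infinity, because $\rho'=\{-\zeta^{-1}+O(1/x)\}\rho$ and the only eigenvalue of multiplication by $\zeta^{-1}$ is $1$. Integration by parts shows that the integrals $I_m=\int_0^\infty x^{m-1}\rho(x)\,\mathrm dx$, $m>L$, satisfy the recursion in (15).

Fix an integer $m_0>L$. If $I_{m_0}=0$, all subsequent moments vanish, and exponential decay forces $\rho=0$. The solution space has the same dimension as $\mathcal B$, so $\rho\mapsto I_{m_0}$ is a bijection onto $\mathcal B$. We may thus choose $\rho$ with $I_m=\gamma_m$ for all $m\ge m_0$.

Let $k\ge2$, and let $\Delta$ be the open simplex $\{u\in(0,1)^k:|u|=1\}$. For $u\in\Delta$ put $F_u(s)=\prod_j\rho(su_j)$. Since $\partial$ is a derivation, (16) gives

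$$\zeta\,sF_u'(s)=(\partial+k\beta-s)F_u(s).$$

This equation does not involve $u$. Hence $F_u(s)=\Psi(s)F_u(1)$, for linear maps $\Psi(s)$ of $\mathcal B$ that do not depend on $u$.

For a polynomial $P$, define

$$J(P)=\int_\Delta P(u)\prod_ju_j^{m_0-1}\rho(u_j)\,\mathrm du\in\mathcal B.$$

If $P=\sum_{\mathbf l}\lambda_{\mathbf l}u^{\mathbf l}$ is homogeneous of degree $m$, the substitution $x=su$ gives

$$\sum_{\mathbf l}\lambda_{\mathbf l}\prod_j\gamma_{m_0+l_j}=\int_0^\infty s^{km_0+m-1}\,\Psi(s)J(P)\,\mathrm ds.$$

Multiplying by $w_{a_0}^k\tau^{km_0+m}$ and using (15), we find that

$$J(P)=0\quad\Longrightarrow\quad\sum_{\mathbf l}\lambda_{\mathbf l}\Big(\prod_jw_{a_0+m_0+l_j}\Big)\Pi=0.\tag{17}$$

Let $\chi_\omega$ be the conditional law of $x/(1-|\omega|)\in\Delta$, given $\omega$, under $\prod_jx_j^{a_0+m_0}\,C_k^\Pi$. On $\Delta$ every polynomial agrees with a homogeneous one, and $\ker J$ has a countable basis. So (17) shows that, for almost every $\omega$, $\int P\,\mathrm d\chi_\omega=0$ for all $P\in\ker J$.

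Thus $\int P\,\mathrm d\chi_\omega$ is a linear functional of $J(P)$. Moments determine finite signed measures on $\Delta$, so $\chi_\omega$ has a Lebesgue density. Writing $U_\omega$ for the uniform law on $(1-|\omega|)\Delta$, we have proved

$$C_k^\Pi(\mathrm dx,\mathrm d\omega)\ll U_\omega(\mathrm dx)\,(w_1^k\Pi)(\mathrm d\omega)\qquad(k\ge2).\tag{18}$$

Now apply (18) with $k+1$ in place of $k$. The marginal of $(x_1,\dots,x_k)$ under $x_{k+1}C_{k+1}^\Pi$ is $1-\sum_{j\le k}x_j$ times its marginal under $C_k^\Pi$. The latter is therefore absolutely continuous. In particular, $|\omega|$ has an absolutely continuous distribution under $w_1^k\Pi$.

*Step 4: there is no singular part.* Let $G=G_{\theta,1}$, and let $\Pi=\Pi_{\rm a}+\Pi_{\rm s}$ be the Lebesgue decomposition with respect to $G$. By (6), $C_k^G$ is equivalent to $U_\omega(\mathrm dx)\Lambda_\theta(\mathrm d\omega)$. We claim that

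$$w_1^k\Pi_{\rm a}\ll\Lambda_\theta,\qquad w_1^k\Pi_{\rm s}\perp\Lambda_\theta\qquad(k\ge2).\tag{19}$$

The first relation is immediate. For the second, choose a Borel set $B$ with $\Lambda_\theta(B^c)=0$ on which $w_1^k\Pi\ll\Lambda_\theta$. On $\{\omega\in B\}$, (18) gives $C_k^{\Pi_{\rm s}}\le C_k^\Pi\ll C_k^G$. But $C_k^{\Pi_{\rm s}}\perp C_k^G$, so $C_k^{\Pi_{\rm s}}$ vanishes there. This proves (19).

For $g_1,\dots,g_N\in\mathcal G$, lemma 6 gives

$$g_1\cdots g_N\Pi_{\rm s}=-g_1\cdots g_N\Pi_{\rm a}.$$

By (19), both sides are zero. Suppose $\Pi_{\rm s}\ne0$. The observation at the start of the proof provides a non-zero measure

$$Q=g_1\cdots g_j\Pi_{\rm s}=\int G_{\theta,t}\,M(\mathrm dt),$$

where $M$ is the image of $Q$ under $\omega\mapsto|\omega|$.

If $j=0$, then $\Pi_{\rm s}$ is a multiple of $G$, which is impossible. If $j\ge1$, then $Q\ll w_1^{3j}\Pi_{\rm s}$, so $Q\perp\Lambda_\theta$. On the other hand, $M$ is absolutely continuous by the end of step 3, so $Q\ll\Lambda_\theta$. This contradicts $Q\ne0$. Hence $\Pi\ll G$. ∎

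## Appendix C

### Proof of proposition 1

The posterior under $R\,\Pi$ is the posterior under $\Pi$ reweighted by $R$. As $P_0$ is diffuse, $\sum_i\tilde p_i^{\,l}$ is the mass that $\tilde P^{\otimes l}$ gives to the diagonal of $\mathbb R^l$. Consider a monomial of $R$ of degree $d'\le d$. The posterior mean of its product with $\prod_{i\le m}\tilde P(f_i)$ is obtained from the moment measure (2) of order $m+d'$ by imposing equalities among the last $d'$ coordinates.

These equalities merge some blocks of $\pi$, at most $d$ at a time. Merging $t\ge2$ blocks with labels $s_1,\dots,s_t$ produces one block with the finite signed measure

$$\sum_x\alpha_{s_1}(\{x\})\cdots\alpha_{s_t}(\{x\})\,\delta_x.$$

Blocks containing none of the first $m$ indices contribute constants. So (2) holds for the new posterior, with one measure for each multiset of between $1$ and $d$ labels. There are $\binom{r+d}{d}-1$ such multisets. ∎

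### Proof of theorem 2

The 'if' part of (i) is Ferguson's theorem. For a Gibbs-type prior, (GP), (5) and (6) show that the posterior is the law of

$$(1-|\omega|)\tilde D+\sum_i\omega_i\delta_{Z_i},$$

where $\tilde D$ is an independent Dirichlet process with parameter measure $\sum_j(n_j-\sigma)\delta_{X_j^*}$. This has the form (3), which proves the 'if' part of (ii).

The same measure equals $\sum_j(n_j-1)\delta_{X_j^*}+(1-\sigma)\sum_j\delta_{X_j^*}$. Each location in the series representation of $\tilde D$ can be drawn by first choosing one of these two terms. The result is again of the form (3), with $\sigma$ affecting only the law of the weights. Mixing over $\theta$ proves the 'if' part of (iii).

For the converse in (iii), take a sample with frequencies $(a,b,c)$. The vector $\lambda=(c-b,a-c,b-a)$ is orthogonal to $(1,1,1)$ and to $(a,b,c)$, and $P_0$ does not charge the observed values. The proof of lemma 1 gives $g(a,b,c)\Pi=0$. By lemma 2, $\Pi$ is a Gibbs mixture.

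For the converse in (ii), the same argument with two distinct values gives

$$w_{a+1}w_b\Pi=\varrho(a,b)\,w_aw_{b+1}\Pi$$

for all integers $a,b\ge1$. Here $\varrho(a,b)>0$, because both measures are positive and non-zero. Comparing $p(a+1,b,1)$, $p(a,b+1,1)$ and $p(a,b,2)$ shows that $\varrho(a,b)=\varrho(a,1)/\varrho(b,1)$. Put $W_m=\prod_{i<m}\varrho(i,1)$. Then $p(\mathbf n)/\prod_jW_{n_j}$ is unchanged when a unit is moved from one frequency to another. So it depends only on $(n,k)$, and (GP) applies.

Finally, let $\Pi$ have order one. By (ii), it is of Gibbs type. Its predictive distribution $P_n$ is thus proportional to

$$M_n=\kappa_{n,k}P_0+\sum_j(n_j-\sigma)\delta_{X_j^*},\qquad\kappa_{n,k}=V_{n+1,k+1}/V_{n+1,k}>0.$$

As in James *et al.* (2006), the cases $m=1,2$ of (2) give $P_{n+1}=(1-\mathcal I)P_n+\mathcal I\delta_{X_{n+1}}$, where $\mathcal I$ depends only on $X_1,\dots,X_n$. So $M_{n+1}$ is proportional to $M_n+t\delta_{X_{n+1}}$, with $t$ not depending on $X_{n+1}$. If $X_{n+1}\ne X_1^*$, comparing the masses at $X_1^*$ shows that the two measures are equal.

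A new value gives $t=1-\sigma$ and $\kappa_{n+1,k+1}=\kappa_{n,k}$. When $k\ge2$, the value $X_2^*$ gives $t=1$ and $\kappa_{n+1,k}=\kappa_{n,k}$. Hence $\sigma=0$ and $\kappa_{n,k}$ is constant. This is the predictive rule of the Dirichlet process (Blackwell & MacQueen, 1973). ∎

### Proof of theorem 1(ii)

Suppose $\Pi_n\to\Pi$ in total variation, with each $\Pi_n$ of finite order. By part (i), $\Pi_n\ll G_n$ for Gibbs mixtures $G_n$. Hence $\Pi\ll\sum_n2^{-n}G_n$, which is a Gibbs mixture.

Conversely, let $\Pi\ll G$ for a Gibbs mixture $G$. The set of non-increasing non-negative sequences with sum at most one is compact in the product topology. The power sums of degree at least two are continuous on it and separate its points. By the Stone–Weierstrass theorem, $\mathrm d\Pi/\mathrm dG$ is a limit in $L^1(G)$ of strictly positive polynomials $R_n$ in the power sums, which may be normalized to have integral one. By theorem 2(iii) and proposition 1, each $R_nG$ has finite order. ∎

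### Proof of corollaries 1 and 2

For corollary 1, given $\mathbf a\in\{1,2,\dots\}^{r+1}$, choose $\lambda\ne0$ with $\sum_j\lambda_jh_s(a_j)=0$ for all $s$. Then $\sum_j\lambda_j\,p(\mathbf a+\mathbf e_j,\mathbf n')=0$ for every, possibly empty, vector $\mathbf n'$ of further frequencies.

Thus the measure $\sum_j\lambda_jw^{\mathbf a+\mathbf e_j}\Pi$ annihilates the constants and all monomial symmetric functions of $\omega$. These span an algebra of bounded functions that generates the Borel $\sigma$-field of $\mathcal W$, so the measure is zero. This is $(\mathrm L_r)$, which is all that the proof of theorem 1(i) uses.

The assertion of corollary 2 holds under every $G_{\theta,1}$ (Pitman, 2003; Gnedin & Pitman, 2006, section 4). It is preserved by mixing and by an absolutely continuous change of the prior. ∎

### Proof of theorem 3

Absorb the total mass of the parameter measure into $\nu$. Let $\psi$ be the Laplace exponent, and set $\mu_a(u)=\int v^a\mathrm e^{-uv}\nu(\mathrm dv)$. The gamma integral used by James *et al.* (2006), combined with the Palm formula, gives for real $a_j\ge1$

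$$(w^{\mathbf a}\Pi)(\mathcal W)=\frac1{\Gamma(|\mathbf a|)}\int_0^\infty u^{|\mathbf a|-1}\mathrm e^{-\psi(u)}\prod_j\mu_{a_j}(u)\,\mathrm du.\tag{20}$$

Suppose the order is $r<\infty$, and let $\mathbf a\in(1,\infty)^{r+1}$. By lemma 1, $f=\sum_j\lambda_jw^{\mathbf a+\mathbf e_j}$ annihilates $\Pi$ for some $\lambda\ne0$. So does $f^2$. Writing $y_a=\mu_{a+1}/\mu_a$, we obtain from (20)

$$\int_0^\infty u^{2|\mathbf a|+1}\mathrm e^{-\psi(u)}\Big\{\prod_j\mu_{a_j}(u)\Big\}^2\Big\{\sum_j\lambda_jy_{a_j}(u)\Big\}^2\mathrm du=0.$$

Hence the functions $y_a$, $a>1$, span a real space of dimension at most $r$. They depend analytically on $a$, and they satisfy (10) with $D=-\mathrm d/\mathrm du$.

Apply lemma 5 in the field of meromorphic functions on $\operatorname{Re}u>0$. It gives $Dy_2/y_2=Dy_3/y_3$, so $y_3=(1+c)y_2$ for a constant $c$. The Cauchy–Schwarz inequality gives $c>0$, since $\nu$ is not concentrated at a point. Now (10) reads $-y_2'=cy_2^2$. Therefore

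$$-\frac{\mu_2'(u)}{\mu_2(u)}=y_2(u)=\frac1{c(u+b)}$$

for some $b\ge0$, and $\mu_2(u)$ is proportional to $(u+b)^{-1/c}$. Inverting the Laplace transform gives the stated form of $\nu$, with $\sigma=2-1/c$. The restrictions on $(\sigma,b)$ express that $\nu$ is the Lévy measure of a subordinator and has infinite mass.

Conversely, for such $\nu$ one has $\mu_m(u)=\kappa\,\Gamma(m-\sigma)(u+b)^{\sigma-m}$. By (20), the prior is of Gibbs type with index $\sigma$. It is a Dirichlet process exactly when $\sigma=0$, so theorem 2 gives the stated orders. ∎
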